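# THE ENERGY–MOMENTUM EQUATIONS FOR CONTINUOUSLY DIFFERENTIABLE EXTREMALS OF MULTIPLE INTEGRALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a continuously differentiable solution of the Euler equations of a multiple integral must also satisfy the energy–momentum equations

$$\operatorname{div}\,(L\,I-Du^{T}L_F)=L_x .$$

The answer is affirmative for every $C^1$ integrand that is convex in the gradient. For uniformly polyconvex integrands, homogeneous of degree $p\ge2$ and smooth away from the origin, it is affirmative when $Du$ is Hölder continuous with exponent $1/p$. We construct counterexamples for every smaller exponent, with two independent variables and 30 unknown functions. It follows that Onsager's exponent $1/3$ is sharp for the local energy balance in the class of nonlinear wave systems of these dimensions with strictly convex $C^3$ stored energy.

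*AMS Subject Classification (2020):* Primary 49K20; Secondary 35J47, 35L65.
*Key Words:* du Bois-Reymond equation, inner variations, polyconvexity, Onsager exponent.

**1. Introduction.** We first formulate the question and state the theorem, and then compare it with earlier results.

Let $\Omega\subset R^d$ be open, let $\mathbb M$ be the Euclidean space of real $N\times d$ matrices, and let $L(x,u,F):\Omega\times R^N\times\mathbb M\to R$ be of class $C^1$. A map $u\in C^1(\Omega,R^N)$ is an *extremal* of $\int L(x,u,Du)\,dx$ if the Euler equations

$$\operatorname{div}\hat L_F=\hat L_u \tag{1}$$

hold in the sense of distributions. The *energy–momentum equations* are

$$\operatorname{div}T=\hat L_x,\qquad T=\hat L\,I-Du^T\hat L_F . \tag{2}$$

For $d=1$, (2) is the du Bois-Reymond equation. Janković [1] derived it for weak minima with merely $C^1$ data, as a necessary condition additional to (1). Weak minima of multiple integrals satisfy (2) as well. When $u$ is of class $C^2$, however, (2) follows from (1) by the chain rule. We want to know whether (2) is really an additional condition on $C^1$ extremals when the integrand has the convexity properties used in existence theory.

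For vector problems the usual property is Ball's polyconvexity [2]. A function on $\mathbb M$ is *polyconvex* if it is a convex function of the minors of $F$. For $p\ge2$ let $\mathcal P_p$ be the class of integrands $W:\mathbb M\to R$ satisfying the following conditions:

1. $W(tF)=t^pW(F)$ for all $t\ge0$,
2. $W$ is positive and of class $C^\infty$ on $\mathbb M\setminus\{0\}$,
3. $W(F)-\gamma|F|^p$ is polyconvex for some $\gamma>0$.

The model is $|F|^p$. Every $W\in\mathcal P_p$ has a locally Lipschitz gradient and is of class $C^k$ for all integers $k<p$.

**Theorem 1.** (a) *Let $L$ be of class $C^1$ and convex in $F$. Then every extremal satisfies* (2).

(b) *Let $W\in\mathcal P_p$, $p\ge2$. Then every extremal of class $C^{1,1/p}$ satisfies* (2).

(c) *Let $p\ge2$, $0<\alpha<1/p$, $d\ge2$ and $N\ge30$. Then there exist $W\in\mathcal P_p$ and an extremal $U$ of class $C^{1,\alpha}$ on an open cube such that*

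$$\operatorname{div}T=\mu\,e_1,$$

*where $\mu$ is a nonzero positive measure and $e_1$ is the first coordinate vector. The map $U$ is of class $C^\infty$ outside the support of $\mu$. For $d=2$ this support is a Cantor set of dimension $1+p\alpha$.*

Parts (a) and (b) hold in all dimensions. The extremal in (c) is not a weak minimum in any neighbourhood of any point of the support of $\mu$.

*Remark.* A hat denotes evaluation at $(x,u(x),Du(x))$. The divergence of a matrix field is taken row by row, and a dot denotes the scalar product. Homogeneity always refers to positive factors. The letter $C$ denotes positive constants which may change from line to line.

Equation (2) is the local form of the Pucci–Serrin identity. Degiovanni, Musesti and Squassina [3] proved that identity for scalar $C^1$ solutions when $L$ is strictly convex in the gradient, and in particular cases when it is only convex. Part (a) removes the strictness from the local identity, and (c) shows that convexity cannot be replaced by polyconvexity. For special polyconvex integrands of the form $g(\det F)$, affirmative results are given by Tione [4]. Müller and Šverák [5] and Székelyhidi [6] constructed Lipschitz, nowhere $C^1$ extremals of smooth strongly quasiconvex and polyconvex integrands. The discontinuity of the gradient is essential there, since $C^1$ extremals of those integrands are smooth. Part (b) is elementary, and (c) is the main assertion of the paper. Its relation to Onsager's exponent is discussed in Section 3.

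The proof of (c) does not use convex integration. We choose the solution first and the integrand afterwards, as Šverák and Yan [7] did in regularity theory. The self-similar scheme is modelled on Whitney's example [8]. We also use Nash's algebraic solution of the linearized embedding equations [9], and a map between Cantor sets of the kind used by Gehring and Väisälä [10]. The integrand depends on $\alpha$. We do not claim that the number 30 is optimal, and we do not treat degenerate integrands which are $C^\infty$ on the whole of $\mathbb M$.

**2. Proof of the theorem.** *Part* (a). Let $\xi\in C_c^\infty(\Omega,R^d)$ and $u_\tau=u\circ(\mathrm{id}+\tau\xi)^{-1}$. Then $u_\tau-u$ has compact support and tends to zero in $C^1$ as $\tau\to0$. We integrate over a relatively compact neighbourhood of the support of $\xi$. A change of variables gives

$$\frac{d}{d\tau}\Big|_{\tau=0}\int L(x,u_\tau,Du_\tau)\,dx=\int(\hat L_x\cdot\xi+T\cdot D\xi)\,dx. \tag{3}$$

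This classical formula shows that weak minima satisfy (2).

Now let $u$ be an extremal and let $L$ be convex in $F$. Consider

$$J(v)=\int L(x,u(x),Dv)\,dx+\int\hat L_u\cdot v\,dx .$$

Convexity and (1) give $J(u_\tau)\ge J(u)$. The first integrand is a $C^1$ function of $(x,F)$. Hence, by (3), the derivative of the first term at $\tau=0$ is

$$\int\big(\hat L_x\cdot\xi+\hat L_u\cdot Du\,\xi+T\cdot D\xi\big)\,dx .$$

The derivative of the second term is $-\int\hat L_u\cdot Du\,\xi\,dx$. Their sum vanishes, which is (2).

*Part* (b). Polyconvex functions are convex along matrices of rank one. Therefore

$$W_{FF}(F)[\Xi,\Xi]\ge\gamma p\,|F|^{p-2}|\Xi|^2\qquad(F\ne0,\ \operatorname{rank}\Xi=1). \tag{4}$$

Put $Z=\{Du=0\}$. Near a point $x_0\notin Z$ the difference quotients of $u$ are bounded and solve linear systems in divergence form, with coefficients uniformly close to $W_{FF}(Du(x_0))$. By (4) and Plancherel's theorem, this constant tensor is coercive on compactly supported maps. Caccioppoli's inequality then gives $u\in W^{2,2}$ near $x_0$. By the chain rule, $\operatorname{div}T=0$ outside $Z$.

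Test this equation with $\omega_h\xi$. Here $0\le\omega_h\le1$ is a cutoff which vanishes where $\operatorname{dist}(x,Z)\le h$, equals 1 where $\operatorname{dist}(x,Z)\ge2h$, and satisfies $|\nabla\omega_h|\le1/h$. Near $Z$, on the support of $\xi$, we have $|T|\le C|Du|^p\le C\operatorname{dist}(x,Z)$. The term containing $\nabla\omega_h$ is thus bounded by a constant times the measure of

$$\operatorname{supp}\xi\cap\{0<\operatorname{dist}(x,Z)\le2h\},$$

and tends to zero. Since $T=0$ on $Z$, we obtain $\int T\cdot D\xi\,dx=0$.

*Part* (c). We work in $R^2=\mathbb C$. In Steps 1–3 we construct a map $U$, a divergence-free matrix field $P$ and a function $E$. In Steps 4–6 we find $W\in\mathcal P_p$ with $W(DU)=E$ and $W_F(DU)=P$.

*Step 1. The Cantor set.* Put

$$\lambda=4^{-1/(1+p\alpha)},\qquad\varepsilon=\lambda^\alpha,\qquad\theta=\varepsilon^p=\frac1{4\lambda}.$$

The assumption $p\alpha<1$ says that $\lambda<1/2$. Let $Q=[-1,1]^2$, let $z_1,\dots,z_4$ be the points $(\pm\frac12,\pm\frac12)$, and let $\psi_i(z)=z_i+\lambda z$. For words $\sigma$ in the letters $1,\dots,4$ define $\psi_\emptyset=\mathrm{id}$ and $\psi_{\sigma i}=\psi_\sigma\circ\psi_i$. The length of $\sigma$ is $|\sigma|$, and the parity of $\sigma$ is the parity of its length. The set

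$$S=\bigcap_k\bigcup_{|\sigma|=k}\psi_\sigma(Q)$$

is a Cantor set of dimension $\log4/\log(1/\lambda)=1+p\alpha$. Let $\mu$ be the measure on $S$ with $\mu(\psi_\sigma(Q))=4^{-|\sigma|}$.

Choose $\delta>0$ with $\lambda(1+\delta)<\frac12-\delta$, and put $Q^\pm=(1\pm\delta)Q$. The squares $\psi_i(Q^+)$ are disjoint and lie in the interior of $Q^-$. Let

$$A=Q\setminus\bigcup_i\operatorname{int}\psi_i(Q),\qquad B=\operatorname{int}Q^+\setminus\bigcup_i\psi_i(Q^-),$$

and write $A_\sigma=\psi_\sigma(A)$, $B_\sigma=\psi_\sigma(B)$. Then $B$ is a connected open neighbourhood of the compact set $A$. The sets $A_\sigma$ cover $Q\setminus S$, and no $B_\sigma$ meets $S$. Two different sets $B_\sigma$, $B_\tau$ meet only if one word is obtained from the other by appending one letter. In particular, the sets belonging to words of the same parity are disjoint.

We take $\Omega=\operatorname{int}\psi_{11}(Q)$. This square does not meet $B$, and $\mu(\Omega)=1/16$.

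We shall use two facts about series. First, suppose that the functions $g_\sigma$ are supported in $Q^+$ and uniformly bounded in $C^2$. Then

$$\sum_\sigma(\lambda\varepsilon)^{|\sigma|}g_\sigma\circ\psi_\sigma^{-1}\ \text{ converges in }C^1\text{ to a function of class }C^{1,\alpha}. \tag{5}$$

Indeed, the terms with $|\sigma|=k$ have disjoint supports. Their first derivatives are $O(\lambda^{\alpha k})$ and their second derivatives are $O(\lambda^{(\alpha-1)k})$. It remains to note that $\sum_k\min(\lambda^{\alpha k},h\lambda^{(\alpha-1)k})\le Ch^\alpha$.

For the second fact, encode words by the numbers

$$c_\emptyset=0,\qquad c_{\sigma i}=i+c_\sigma/10\in[i,i+\tfrac12].$$

Let $\Delta$ be the union of the four disjoint intervals $(i-\frac14,i+\frac34)$. We say that a function $g$ has *degree* $\nu$ if there are $C^\infty$ functions $g_{[0]},g_{[1]}$ on $B\times\Delta$, called its profiles, such that

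$$g(\psi_\sigma z)=\varepsilon^{\nu|\sigma|}g_{[\pi]}(z,c_\sigma)$$

for all $z\in B$ and all nonempty words $\sigma$ of parity $\pi$.

Let $\ell(z,c)$ be smooth and vanish for $z$ outside a compact subset of $B$. Then

$$\sum_\sigma\varepsilon^{\nu|\sigma|}\ell(\psi_\sigma^{-1}x,c_\sigma)\ \text{ has degree }\nu, \tag{6}$$

whether the sum runs over all words or over those of one parity. Indeed, for $c$ in the $i$-th interval the profile consists of some or all of the terms

$$\varepsilon^{-\nu}\ell(\psi_iz,10(c-i)),\qquad\ell(z,c),\qquad\varepsilon^\nu\ell(\psi_j^{-1}z,j+c/10),\quad j=1,\dots,4.$$

If $\ell$ does not depend on $c$, these profiles are locally constant in $c$.

*Step 2. The stress and the energy density.* Since $B$ is connected, every function in $C_c^\infty(B)$ with zero integral is the divergence of a field in $C_c^\infty(B,R^2)$. We use this three times.

Take a smooth function $\varphi\ge0$ with integral 1, even in $x_1$ and supported within distance $\delta/2$ of $(0,1)$. Both $\varphi$ and $\varphi^*=\sum_i\varphi\circ\psi_i^{-1}$ belong to $C_c^\infty(B)$. Take also a nonnegative $E_+\in C_c^\infty(B)$, positive on $A$, with integral $1-\lambda$. Put

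$$E_*=E_++\theta\varphi^*-\varphi,\qquad g_*=(4\lambda^2)^{-1}\varphi^*-\varphi .$$

The integrals of $E_*$, $g_*$ and $x_1g_*$ vanish. Choose $j\in C_c^\infty(B,R^2)$ with $\operatorname{div}j=g_*$. Then $\int j_1=-\int x_1g_*=0$, so we may choose $\zeta\in C_c^\infty(B,R^2)$ with $\operatorname{div}\zeta=(2-p)E_*-j_1$. The matrix field

$$(T_*)_{kl}=\delta_{k1}j_l+\delta_{kl}\operatorname{div}\zeta-\partial_k\zeta_l$$

satisfies $\operatorname{div}T_*=g_*e_1$ and $\operatorname{tr}T_*=(2-p)E_*$. Hence $\Sigma=E_*I-T_*$ has trace $pE_*$.

Next we factorize $\Sigma$. Put $\Sigma'_{k1}=-\Sigma_{k2}$ and $\Sigma'_{k2}=\Sigma_{k1}$. The function $\Sigma'_{12}-\Sigma'_{21}=pE_*$ has zero integral. So there is $\xi\in C_c^\infty(B,R^2)$ for which $\partial_l\xi_k-\Sigma'_{kl}$ is symmetric in $k,l$. Let

$$q(z)=(z,\ z^2/2,\ |z|^2)\in\mathbb C^2\times R=R^5 .$$

The five vectors $\partial_kq$, $\partial_k\partial_lq$ form a basis of $R^5$ at every point. Thus the equations

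$$b\cdot\partial_kq=\xi_k,\qquad b\cdot\partial_k\partial_lq=\partial_l\xi_k-\Sigma'_{kl}$$

define $b\in C_c^\infty(B,R^5)$. Differentiating the first of them gives $\partial_kq\cdot\partial_lb=\Sigma'_{kl}$. The matrix field $P_*$ with columns $\partial_2b$ and $-\partial_1b$ is therefore divergence-free, and $Dq^TP_*=\Sigma$.

Let $\beta\in C_c^\infty(B)$ be equal to 1 on an open set $B'\supset A\cup\operatorname{supp}b$. Put

$$v_*(z,c)=\beta(z)\,(q(z),\,cz)\in R^7,$$

and append two zero rows to $P_*$. Then $(D_zv_*)^TP_*=\Sigma$ everywhere. For $\pi=0,1$ define

$$v^\pi(x)=\sum_{|\sigma|\equiv\pi}(\lambda\varepsilon)^{|\sigma|}v_*(\psi_\sigma^{-1}x,c_\sigma),\qquad P^\pi=\sum_{|\sigma|\equiv\pi}\varepsilon^{(p-1)|\sigma|}P_*\circ\psi_\sigma^{-1},$$

where the congruences are modulo 2. Define also

$$E=\sum_\sigma\theta^{|\sigma|}E_*\circ\psi_\sigma^{-1},\qquad T=\sum_\sigma\theta^{|\sigma|}T_*\circ\psi_\sigma^{-1}.$$

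All these series converge uniformly. Since terms of the same parity have disjoint supports,

$$\operatorname{div}P^\pi=0,\qquad T=EI-\sum_\pi(Dv^\pi)^TP^\pi,\qquad\sum_\pi P^\pi\cdot Dv^\pi=pE. \tag{7}$$

The terms containing $\varphi$ telescope. For $E$ this gives

$$E=\sum_\sigma\theta^{|\sigma|}E_+\circ\psi_\sigma^{-1}-\varphi .$$

Since $\theta/\lambda=(4\lambda^2)^{-1}$, the part of $T$ with $|\sigma|<k$ has divergence

$$\Big((4\lambda^2)^{-k}\sum_{|\sigma|=k}\varphi\circ\psi_\sigma^{-1}-\varphi\Big)e_1,$$

which tends weakly to $(\mu-\varphi)e_1$. As $\varphi=0$ in $\Omega$, we obtain

$$\operatorname{div}T=\mu e_1\ \text{ in }\Omega,\qquad E\ge C^{-1}\theta^{|\sigma|}\ \text{ on }A_\sigma\cap\Omega. \tag{8}$$

*Step 3. Auxiliary components.* We add components which carry no stress. Their Jacobians will be used to obtain polyconvexity.

Take a smooth vector field supported in $Q^-$ and equal to $z_i-z$ on each $\psi_i(Q^+)$. Let $f_*$ be its flow at time $\log(1/\varepsilon)$. This diffeomorphism has positive Jacobian, is the identity outside $Q^-$, and has derivative $\varepsilon I$ on each $\psi_i(Q^+)$. Put

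$$f=\mathrm{id}+\sum_\sigma(\lambda\varepsilon)^{|\sigma|}(f_*-\mathrm{id})\circ\psi_\sigma^{-1}.$$

By induction, the identity together with the terms of length less than $|\sigma|$ has derivative $\varepsilon^{|\sigma|}I$ on $\psi_\sigma(Q^+)$. Hence

$$Df(\psi_\sigma z)=\varepsilon^{|\sigma|}Df_*(z),\qquad z\in B. \tag{9}$$

Consider the points of the lattice $\eta\mathbb Z^2$ within distance $\eta$ of $A$. Take $\eta$ so small that the closed discs of radius $\eta$ around them lie in $B'$. Divide these points into four classes modulo $2\eta\mathbb Z^2$. For $t<1$ let $D_n(t)$ be the union of the disjoint closed discs of radius $t\eta$ centred at the points of the $n$-th class. The four sets $D_n(0.75)$ cover $A$.

Choose a smooth map $k_n$ of the plane which is constant on each disc of $D_n(0.8)$, is the identity outside $D_n(0.9)$, and has nonnegative Jacobian. On each disc one may take a radial map with nondecreasing radial profile. Number the eight pairs $(\pi,n)$ by $a=1,\dots,8$, and put

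$$w^a=f+\sum_{|\sigma|\equiv\pi}(\lambda\varepsilon)^{|\sigma|}(f_*\circ k_n-f_*)\circ\psi_\sigma^{-1},\qquad\mathcal D_a(t)=\Omega\cap\bigcup_{|\sigma|\equiv\pi}\psi_\sigma(D_n(t)).$$

If $\sigma$ has parity $\pi$, then $Dw^a=\varepsilon^{|\sigma|}D(f_*\circ k_n)\circ\psi_\sigma^{-1}$ on $B_\sigma$. In $\Omega\setminus\mathcal D_a(0.9)$ we have $Dw^a=Df$. The eight sets $\mathcal D_a(0.75)$ cover $\Omega\setminus S$.

Now define

$$U=(v^0,v^1,w^1,\dots,w^8)\in R^{30},\qquad G=DU,\qquad P=(P^0,P^1,0,\dots,0).$$

By (5), $U$ is of class $C^{1,\alpha}$. It is smooth outside $S$, where the series are locally finite. By (6) and (9), the functions $G$, $P$, $E$ have degrees $1$, $p-1$, $p$, and $|G|\le C\varepsilon^{|\sigma|}$ on $B_\sigma$. All three are continuous and vanish on $S$.

From (7) and (8) we obtain, in $\Omega\setminus S$,

$$\partial_kE=P\cdot\partial_kG,\qquad pE=P\cdot G,\qquad E\ge C^{-1}|G|^p. \tag{10}$$

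The first relation is the equation $\operatorname{div}T=0$, expanded with the help of $\operatorname{div}P=0$. The description of $Dw^a$ gives

$$\begin{gathered}\det Dw^a\ge0\ \text{ in }\Omega,\qquad Dw^a=0\ \text{ on }\mathcal D_a(0.8),\\ \det Dw^a\ge C^{-1}|G|^2\ \text{ in }\Omega\setminus\mathcal D_a(0.9).\end{gathered} \tag{11}$$

If $N>30$ or $d>2$, we append zero components to $U$, let it be independent of the additional variables, and append zero rows and columns to $G$ and $P$. Nothing below is affected.

*Step 4. An integrand without convexity properties.* For $F\in\mathbb M$ let $F^a$ be the $2\times2$ block in the position of $Dw^a$. A real $2\times2$ matrix acts on $\mathbb C$ as $h\mapsto Xh+Y\bar h$, and its determinant is $|X|^2-|Y|^2$. Apply this to the three blocks which correspond to the complex components $z$, $z^2/2$, $cz$ of $v^\pi$. We get real linear maps $X_\pi,Y_\pi:\mathbb M\to\mathbb C^3$ such that $|X_\pi|^2-|Y_\pi|^2$ is a sum of three minors. If $x=\psi_\sigma z$, where $z\in B'$ and $\sigma$ has parity $\pi$, then

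$$X_\pi(G(x))=\varepsilon^{|\sigma|}(1,z,c_\sigma),\qquad Y_\pi(G(x))=0. \tag{12}$$

Thus the gradient records the scale, the position in $B$ and the word. In particular, $G\ne0$ in $\Omega\setminus S$.

Fix $a=(\pi,n)$. For $X=(X^1,X^2,X^3)\in\mathbb C^3$ with $\operatorname{Re}X^1>0$ write

$$r=\operatorname{Re}X^1,\qquad z=X^2/r,\qquad c=\operatorname{Re}X^3/r.$$

If $g$ has degree $\nu$, the function $r^\nu g_{[\pi]}(z,c)$ is smooth on the open cone $r>0$, $z\in B$, $c\in\Delta$. Multiply it by a smooth $0$-homogeneous cutoff supported in this cone. Choose the cutoff equal to 1 near all points $(1,z,c)$ with $z\in D_n(0.9)$ and $c\in\bigcup_i[i,i+\frac12]$. The result is a smooth $\nu$-homogeneous function $\tilde g$ on $\mathbb C^3\setminus\{0\}$, and by (12)

$$\tilde g(X_\pi(G(x)))=g(x),\qquad x\in\mathcal D_a(0.9). \tag{13}$$

Where $X=X_\pi(F)\ne0$, define the $p$-homogeneous function

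$$W_a(F)=\tilde E(X)+\tilde P(X)\cdot(F-\tilde G(X)).$$

We claim that

$$W_a(G(x))=E(x),\qquad(W_a)_F(G(x))=P(x),\qquad x\in\mathcal D_a(0.9). \tag{14}$$

By (13), it is enough to check that $d\tilde E=\tilde P\cdot d\tilde G$ at the point (12). Near this point the three functions depend only on $r,z,c$. For the $z$-derivatives the equality is the first relation in (10), and for the $r$-derivative it is the second. For the $c$-derivative both sides vanish, because $c$ enters only the profiles of those rows of $G$ in which $P$ is zero. This proves (14).

We now patch the functions $W_a$ together. Let $K_a$ and $K_a'$ be the closures of the images of $\mathcal D_a(0.75)$ and of $\Omega\setminus(S\cup\mathcal D_a(0.8))$ under the map $G/|G|$. These compact subsets of the unit sphere of $\mathbb M$ are disjoint. Indeed, on $K_a$ we have $F^a=0$, $r\ge C^{-1}$ and $z\in D_n(0.75)$. At a point of $K'_a$, by (11) and (12), either $\det F^a\ge C^{-1}$, or $r\ge C^{-1}$ and $z$ lies in the closure of $D_n(0.9)\setminus D_n(0.8)$. Moreover, $W_a>0$ on $K_a$ by (10) and (14).

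Consequently there is a smooth partition of unity $\chi_0,\chi_1,\dots,\chi_8$ on the sphere with the following properties. The function $\chi_0$ vanishes near $\bigcup_aK_a$. For $a\ge1$ the support of $\chi_a$ does not meet $K_a'$ and lies in the open set where $W_a$ is defined and positive. Extend these functions $0$-homogeneously and put

$$W_0(F)=\chi_0(F)|F|^p+\sum_{a=1}^8\chi_a(F)W_a(F).$$

This function is $p$-homogeneous, and it is positive and smooth outside the origin.

Let $x\in\Omega\setminus S$. Then $\chi_0$ vanishes near $G(x)$, and so does every $\chi_a$ with $x\notin\mathcal D_a(0.8)$. Hence (14) gives

$$W_0(G(x))=E(x),\qquad(W_0)_F(G(x))=P(x). \tag{15}$$

It remains to make $W_0$ polyconvex without disturbing (15).

*Step 5. Convexifying functions.* For each $a=(\pi,n)$ we construct a $2$-homogeneous function $\Psi_a$, smooth outside the origin, such that:

(i) $\Psi_a$ is the sum of a linear combination of $2\times2$ minors and a function whose Hessian is at least $\frac12I$ outside the origin;

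(ii) $\Psi_a(G(x))\le0$ for all $x\in\Omega$;

(iii) $\Psi_a$ and its gradient vanish at $G(x)$ for all $x\in\mathcal D_a(0.8)$.

Let $\omega$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Write $X=X_\pi(F)$. For a small $\kappa>0$ put

$$\Gamma(F)=\omega(\kappa|F|/|X|)\,\tilde G(X),\qquad R_a(F)=|F-\Gamma(F)|^2,$$

with $\Gamma=0$ where $X=0$. Both functions are smooth for $F\ne0$.

Let $\Xi$ be a unit vector in the kernel of $X_\pi$. Differentiation along $\Xi$ acts only on the cutoff. We have $|\tilde G(X)|\le C|X|$, and the derivatives of the cutoff vanish unless $|X|\le\kappa|F|\le2|X|$. Therefore

$$|\partial_\Xi\Gamma|\le C\kappa,\qquad|F|\,|\partial_\Xi^2\Gamma|\le C\kappa,$$

with $C$ independent of $\kappa$. It follows that

$$\partial^2_\Xi R_a=2|\Xi-\partial_\Xi\Gamma|^2-2(F-\Gamma)\cdot\partial^2_\Xi\Gamma\ge1$$

for small $\kappa$. On $\mathcal D_a(0.9)$ we have $|G|\le C|X_\pi(G)|$, so for small $\kappa$ (13) also gives $\Gamma(G)=G$ there. Fix such a $\kappa$.

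The Hessian of $R_a$ is $0$-homogeneous, hence bounded, and it is at least 1 on the kernel of $X_\pi$. So the Hessian of $R_a+\Lambda|X_\pi|^2$ is at least $\frac12I$ for large $\Lambda$. Put

$$\Psi_a(F)=R_a(F)+\Lambda|Y_\pi(F)|^2-\Lambda'\det F^a .$$

Property (i) holds for every $\Lambda'$, since $|Y_\pi|^2$ differs from $|X_\pi|^2$ by a sum of minors.

For $x\in\mathcal D_a(0.9)$ the first two terms vanish at $G(x)$ together with their gradients. In view of (11), this proves (iii), and it proves (ii) on $\mathcal D_a(0.9)$ for every $\Lambda'\ge0$. In the rest of $\Omega$ the first two terms are at most $C|G|^2$. So (ii) follows from (11) when $\Lambda'$ is large.

*Step 6. The polyconvex integrand.* Choose $\gamma>0$ with $W_0\ge2\gamma|F|^p$, and put

$$H=(W_0-\gamma|F|^p)^{2/p}.$$

This function is $2$-homogeneous, and it is positive and smooth outside the origin.

We need a smooth substitute for the maximum. Let $\Phi$ be a smooth convex function on $R$, zero on $(-\infty,1]$ and positive on $(1,\infty)$. For $h=(h_0,\dots,h_8)\in R^9$ put

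$$m(h)=\inf\Big\{s>0:\ \sum_a\Phi(h_a/s)\le1\Big\}.$$

As the Minkowski functional of a convex neighbourhood of zero, $m$ is convex and $1$-homogeneous. It is nonnegative and nondecreasing in each variable. If some $h_a$ is positive, then $m(h)$ is the unique positive root of $\sum_a\Phi(h_a/s)=1$, and $m$ is smooth near $h$ by the implicit function theorem. In that case the entries not exceeding $m(h)$ can be replaced by any other numbers not exceeding $m(h)$, without changing the value of $m$.

Put $\rho_a=\chi_a/m(\chi_0,\dots,\chi_8)$. Then $m(\rho_0H,\dots,\rho_8H)=H$. Define

$$h_0=\gamma'|F|^2,\qquad h_a=\rho_aH+\Lambda''\Psi_a,\quad a=1,\dots,8.$$

Take $\gamma'>0$ so small that $h_0<H$ for $F\ne0$. The functions $\rho_aH$ have bounded Hessians. Hence, by (i), for large $\Lambda''$ each $h_a$ is the sum of a convex function and a linear combination of minors. Finally put

$$W(F)=\gamma|F|^p+m\big(h_0(F),\dots,h_8(F)\big)^{p/2}.$$

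Since $p\ge2$, the second term is a convex nondecreasing function of polyconvex functions, and so it is polyconvex. It is $p$-homogeneous, and it is smooth for $F\ne0$ because $h_0>0$. Thus $W\in\mathcal P_p$.

Fix $x\in\Omega\setminus S$. Call an index $a\ge1$ *active* if $x\in\mathcal D_a(0.8)$, and call all other indices, including 0, inactive.

For an inactive index, $\rho_a=0$ and $h_a<H$ near $G(x)$. This follows from (ii) or from the choice of $\gamma'$. So the identity $m(\rho_0H,\dots,\rho_8H)=H$ remains true near $G(x)$ when all inactive entries are replaced by the corresponding $h_a$. For an active index, $h_a$ and $\rho_aH$ have the same value and gradient at $G(x)$, by (iii). Consequently $m(h_0,\dots,h_8)$ and $H$ have the same value and gradient at $G(x)$. The same is then true of $W$ and $W_0$, and (15) gives

$$W(DU)=E,\qquad W_F(DU)=P$$

in $\Omega\setminus S$. These equalities hold on $S$ too, where all their terms vanish.

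By (7), $U$ is an extremal of $W$ and $T$ is its energy–momentum tensor. By (8), $\operatorname{div}T=\mu e_1$ in $\Omega$. $\Box$

**3. Application to nonlinear wave equations.** Let $V:\mathbb M\to R$ be a stored energy of class $C^1$. Consider $C^1$ weak solutions $y(t,x)$, on an open subset of space-time, of the system

$$y_{tt}=\operatorname{div}V_F(Dy). \tag{16}$$

They are the extremals of the integrand $\frac12|y_t|^2-V(Dy)$. The time component of (2) says that the distribution

$$\mathcal E(y)=\partial_t\big(\tfrac12|y_t|^2+V(Dy)\big)-\operatorname{div}\big(V_F(Dy)^Ty_t\big)$$

vanishes. The usual admissibility condition for weak solutions is $\mathcal E(y)\le0$.

Gwiazda, Michálek and Świerczewska-Gwiazda [11] extended the commutator argument of Constantin, E and Titi [12] to general systems of conservation laws. In particular, they obtained the energy balance above Onsager's exponent $1/3$ for $C^3$ stored energies. For the incompressible Euler equations this exponent was shown to be sharp by Isett [13], by convex integration. We shall deduce from Theorem 1 that it is sharp in the class (16) as well, even for strictly convex $V$ and admissible solutions.

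For completeness we recall the argument of [11, 12]. Let $u\in C^{1,\alpha}$ be an extremal of a $C^3$ integrand $L(F)$, in any number of variables. Denote mollification at scale $h$ by the index $h$, and put

$$r^h=L_F(Du_h)-(L_F(Du))_h .$$

Locally we have $D^2u_h=O(h^{\alpha-1})$ and, by Taylor's formula, $r^h=O(h^{2\alpha})$. The energy–momentum tensor $T^h$ of $u_h$ satisfies $\operatorname{div}T^h=-Du_h^T\operatorname{div}r^h$. Therefore

$$\int T^h\cdot D\xi\,dx=-\int r^h\cdot D(Du_h\,\xi)\,dx=O(h^{3\alpha-1})$$

for every test field $\xi$, and (2) follows if $\alpha>1/3$. If $L_F$ is only locally Lipschitz, then $r^h=O(h^\alpha)$, and (2) follows if $\alpha>1/2$.

Now let $0<\alpha<1/3$ and choose $p$ with $3<p<1/\alpha$. Take $W$ and $U$ from Theorem 1(c), with $d=2$ and $N=30$. Then $W\in C^3$. A nonzero matrix with zero first column has rank one. Hence (4) and the bound $|W_{FF}|\le C|F|^{p-2}$ give constants $c_1,C_1>0$ such that

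$$W_{FF}(F)[\Xi,\Xi]\ge|F|^{p-2}\big(c_1|\Xi e_2|^2-C_1|\Xi e_1|^2\big) \tag{17}$$

for all $\Xi\in\mathbb M$ and $F\ne0$.

Let $\varrho>\sup|DU|$. Take a smooth convex function $\Theta$ which vanishes for $|F|\le\varrho$ and has Hessian at least $C_1|F|^{p-2}I$ for $|F|\ge2\varrho$. A suitable convex nondecreasing function of $|F|^2$ will do. Choose $s>0$ with $s^2>C_1(2\varrho)^{p-2}$ and put

$$V(F)=W(F)+\tfrac12s^2|Fe_1|^2+\Theta(F).$$

By (17), the Hessian of $V$ is positive definite for $F\ne0$. So $V$ is strictly convex, and it is of class $C^3$.

If $0<\alpha<1/2$, we may instead take $p=2$, $\Theta=0$ and $s^2>C_1$. Then $V$ is uniformly convex and $V_F$ is Lipschitz.

In both cases consider the travelling wave $y(t,x)=U(x-ste_1)$, defined where $x-ste_1\in\Omega$. We have

$$y_t=-s\,\partial_1U,\qquad V_F(Dy)=P+s^2\,\partial_1U\otimes e_1 .$$

Since $\operatorname{div}P=0$, the map $y$ solves (16). In $\mathcal E(y)$ the terms containing $|\partial_1U|^2$ cancel, and what remains is

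$$\mathcal E(y)=-s\big(\partial_1E-\operatorname{div}(P^T\partial_1U)\big)=-s\,(\operatorname{div}T)_1 .$$

Thus $\mathcal E(y)=-s\,\mu_t\,dt$, where $\mu_t$ is the translate of $\mu$ by $ste_1$. The wave has continuous velocity and strain, and it loses energy at a constant rate on a moving Cantor set. We have proved the following result.

**Theorem 2.** *Let $d=2$ and $N=30$.*

(a) *For every $0<\alpha<1/3$ there exist a strictly convex $V\in C^3(\mathbb M)$, whose Hessian is positive definite except at $F=0$, and a weak solution $y\in C^{1,\alpha}$ of* (16) *on an open subset of space-time, such that $\mathcal E(y)$ is a nonzero negative measure. If $\alpha>1/3$ and $V\in C^3$, then $\mathcal E(y)=0$ for every weak solution of class $C^{1,\alpha}$.*

(b) *For every $0<\alpha<1/2$ such a dissipative solution exists with a uniformly convex $V\in C^{1,1}(\mathbb M)$. If $\alpha>1/2$ and $V\in C^{1,1}$, then $\mathcal E(y)=0$ for every weak solution of class $C^{1,\alpha}$.*
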